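# Convex Bounds with Vanishing Gap for Random Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the running costs and transition probabilities of a discounted constrained Markov decision process are random, its constraints can be imposed jointly with a prescribed probability. Varagapriya, Singh and Lisser gave distribution-free convex upper and lower bounds for this problem. The gap between their bounds is at least proportional to the size of the perturbations, however many independent transition rows the model has. We construct second-order cone programs in which the perturbations of different rows average out. If the initial distribution, the mean rows and the normalized perturbation bounds have entries at most $\varrho$, then under a Slater condition the new gap is $O(\sqrt{\varrho\ln 2K})$ for $K$ constraints. The perturbations need not be small. The upper bound is delivered by a stationary policy, the lower bound holds for all history-dependent policies, and both allow local dependence between rows. We show that the terms of our gap estimate are unavoidable for any method using the same information, and that the leading constant is asymptotically exact. The main tool is a Hoeffding inequality for adaptive query procedures that involves only average query probabilities.

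**Keywords:** Constrained Markov decision process, Joint chance constraint, Second-order cone programming, Concentration inequality.

## 1 Introduction

A constrained Markov decision process (CMDP) has a finite state space $S$, finite action sets $A(s)$, an initial distribution $\gamma$ and a discount factor $\alpha\in(0,1)$. Write $\mathcal K$ for the set of state-action pairs $e=(s,a)$, and put $\mathbb K=\{1,\dots,K\}$ and $H=\alpha/(1-\alpha)$. At the pair $e$ the controller pays costs $d^0(e),\dots,d^K(e)$, and the next state is drawn from $\mu(\cdot|e)$. The controller minimizes the discounted cost associated with $d^0$ while keeping the one associated with $d^k$ within a budget $\xi_k$, $k\in\mathbb K$.

Let $F_{HD}$ and $F_S$ be the history-dependent and the stationary randomized policies. The occupation measure of a policy is $\rho(e)=(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathbb P((s_t,a_t)=e)$. For an initial distribution $\nu$, the occupation measures of $F_{HD}$ form the polytope
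$$
\mathcal Q(\nu)=\Big\{\rho\ge0:\ \sum_{a}\rho(s',a)=(1-\alpha)\nu(s')+\alpha\sum_e\rho(e)\mu(s'|e)\ \ \forall s'\in S\Big\}.
$$
Each $\rho\in\mathcal Q(\nu)$ has total mass one and is attained by the stationary policy $f_\rho(a|s)\propto\rho(s,a)$ [1, Chapter 3]. The CMDP is therefore the linear program (LP)
$$
z_0=\min\{\rho^Td^0:\ \rho^Td^k\le\xi_k\ \forall k\in\mathbb K,\ \rho\in\mathcal Q(\gamma)\}.\tag{1}
$$

In applications the data of (1) are estimates. Mannor et al. [2] approximated the resulting bias and variance of a policy's value, and Delage and Mannor [3] proposed optimizing a quantile of that value. Convex formulations for random costs and known transitions appear in [4, 5, 6]. For random transitions, the recursions in [7, 8] protect each row separately, and [9] bounds the variance of the value in acyclic models.

The closest work is that of Varagapriya, Singh and Lisser [10] on the joint chance-constrained problem (JCCMDP) with both costs and transitions random. Their Theorems 8–10 give three convex upper bounds and an LP lower bound for stationary policies. They replace the random continuation cost by its extreme values before applying a probability inequality. This leaves a first-order penalty that does not benefit from independence (Proposition 2 below). They also ask when stationary policies are optimal. The later paper [6] sharpens such bounds for particular cost distributions, with known transitions.

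We prove concentration for the nonlinear discounted cost itself, with weights given by the occupation measure of the mean model. Our contributions are as follows.

1. We prove a Hoeffding inequality for the expected output of an adaptive query procedure (Theorem 1).
2. We derive second-order cone programming (SOCP) upper and lower bounds over $\mathcal Q(\gamma)$ (Theorems 2 and 3). They apply under the hypotheses of the Hoeffding and Bernstein bounds of [10], and under weaker dependence assumptions.
3. We bound the gap by $O(\beta+\sigma\sqrt{\ln 2K})$ (Theorem 4). Here $\sigma$ is small when occupation measures are spread out, and $\beta$ is a second-order term that measures returns to a random row. This also bounds the loss from using stationary policies. On dense randomly generated models, the gap tends to zero as $|S|^{-1/2}$ up to logarithms, whereas that of [10] stays bounded away from zero.
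4. We show that neither term can be removed, and that stationary policies can lose order $\sigma$ (Theorem 5).

Section 2 states the problem and proves the inequality. Section 3 contains the approximations and the analysis of their gap. Section 4 applies them to the two model classes used in [10], and Section 5 concludes.

## 2 Joint chance-constrained Markov decision processes

The costs $\tilde d^k$ and the kernel $\tilde p$ are drawn once, before time zero, and are not revealed to the controller. From now on $d^k$ and $\mu$ denote their means, so that (1) is the *mean model*. For $f\in F_{HD}$, let
$$
\tilde D^k(f)=(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathbb E^f_{\gamma,\tilde p}\,\tilde d^k(s_t,a_t),
$$
where the expectation is over trajectories only. Given $p_0,p_1\in(0,1)$, the JCCMDP problem is
$$
\inf_{z,f}\ z\quad\text{s.t.}\quad\mathbb P(\tilde D^0(f)\le z)\ge p_0,\qquad\mathbb P(\tilde D^k(f)\le\xi_k\ \forall k\in\mathbb K)\ge p_1.\tag{2}
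$$
Its values over $F_{HD}$ and $F_S$ are denoted by $z_{HD}\le z_S$.

### 2.1 Basic definitions and results

The oscillation of a function is its supremum minus its infimum. We use the classical inequalities of Cantelli and Grüss.

**Lemma 1.**

1. Let $\operatorname{Var}X\le s^2$ with $s\ge 0$, and let $\epsilon,p\in(0,1)$. Then $\mathbb P\big(X>\mathbb EX+s\sqrt{(1-\epsilon)/\epsilon}\big)\le\epsilon$. Moreover, $\mathbb P(X\le x)\ge p$ implies $x\ge\mathbb EX-s\sqrt{(1-p)/p}$.
2. Random variables with oscillations at most $l_1$ and $l_2$ have covariance at most $l_1l_2/4$.

**Definition 1.** A *query procedure* on an input $y=(y_1,\dots,y_n)$ reads coordinates one at a time and never reads one twice. Its decisions and its output are measurable functions of the values already read and of independent random draws that it makes as it runs. Whatever answers it receives, it stops almost surely with an output in $[0,1]$.

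Give coordinate $j$ a weight $\delta_j\ge0$. Suppose the procedure is about to read a coordinate, after an arbitrary past, and that all remaining answers come from an input $y$. The expected total weight of the remaining reads is then a function of $y$. The procedure is *$\tau$-stable* if this function always has oscillation at most $\tau$.

### 2.2 Approximations of a nonlinear chance constraint

**Theorem 1.** Let $Y=(Y_1,\dots,Y_n)$ have independent coordinates, and let $\varphi(y)$ be the expected output of a query procedure on input $y$. Suppose that on the random input $Y$, coordinate $j$ is read with probability at most $\delta_j$. Then the following hold for every $L>0$.

1. $\operatorname{Var}\varphi(Y)\le\|\delta\|_2^2/4$.
2. If the procedure is $\tau$-stable, then
$$\mathbb P\Big(\varphi(Y)-\mathbb E\varphi(Y)>\sqrt{L/2}\,\|\delta\|_2+\tau L/4\Big)\le e^{-L}.$$
3. Without any stability assumption, $\mathbb P\big(\varphi(Y)-\mathbb E\varphi(Y)>\sqrt{3L}\,\|\delta\|_2\big)\le e^{-L}$.

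*Proof.* Let $r_j(y)$ be the probability of reading $j$ on input $y$, and put $g=\sum_j\delta_jr_j$. Then $\mathbb Eg\le\|\delta\|_2^2$. A run does not depend on $y_j$ before $j$ is read. Hence $r_j$ does not depend on $y_j$, and the oscillation of $\varphi$ in $y_j$ is at most $r_j(y)$. We write $\mathbb E_j$ and $\operatorname{Cov}_j$ for expectation and covariance over coordinate $j$ alone.

We first decompose $\varphi$. Fix $y$, and let $Y'$ be a copy of $Y$. Let $T_m$ be the output when the first $m$ reads are answered from $Y'$ and the others from $y$, using the same random draws for every $m$. Thus $\mathbb ET_0=\varphi(y)$ and $\mathbb ET_n=\mathbb E\varphi$. Let $\mathcal E_{m,j}$ be the event that the $m$th coordinate read on input $Y'$ is $j$. If there is no $m$th read, then $T_{m-1}=T_m$. Therefore
$$
\varphi(y)-\mathbb E\varphi=\sum_j\sum_{m=1}^n\mathbb E\big[\mathbf 1_{\mathcal E_{m,j}}(T_{m-1}-T_m)\big].
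$$
The variable $\mathbf 1_{\mathcal E_{m,j}}T_{m-1}$ does not depend on $Y'_j$, and substituting $Y'_j$ for $y_j$ turns it into $\mathbf 1_{\mathcal E_{m,j}}T_m$. Put $\Lambda_j(y)=\sum_m\mathbb E[\mathbf 1_{\mathcal E_{m,j}}T_{m-1}]$. Since $\sum_m\mathbb P(\mathcal E_{m,j})\le\delta_j$, we obtain
$$
\varphi-\mathbb E\varphi=\sum_j(\Lambda_j-\mathbb E_j\Lambda_j),\qquad0\le\Lambda_j\le\delta_j.\tag{3}
$$

*Part 1.* By (3) and Lemma 1,
$$
\operatorname{Var}\varphi=\sum_j\mathbb E\operatorname{Cov}_j(\Lambda_j,\varphi)\le\tfrac14\sum_j\delta_j\,\mathbb Er_j\le\tfrac14\|\delta\|_2^2.
$$
This also settles the other parts when $\delta=0$, so assume $\delta\ne0$.

*Part 2.* Repeat the decomposition with the output replaced by the total weight read, whose expectation on input $y$ is $g(y)$. On $\mathcal E_{m,j}$, the weight of the first $m-1$ reads does not depend on $y$. Given the past, the expected weight of the remaining reads has oscillation at most $\tau$. Hence
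$$
g-\mathbb Eg=\sum_j(\Gamma_j-\mathbb E_j\Gamma_j),\tag{4}
$$
where $\Gamma_j$ has oscillation at most $\tau\delta_j$.

For $\lambda\ge0$, let a superscript $\lambda$ refer to the law of $Y$ reweighted by $e^{\lambda\varphi}/\mathbb Ee^{\lambda\varphi}$. Let $\mathbb E_j^\lambda$ be the conditional expectation under this law given all coordinates except $j$. Differentiating in the parameter and using Lemma 1 gives
$$
\mathbb E^\lambda_j\Lambda_j-\mathbb E_j\Lambda_j=\int_0^\lambda\operatorname{Cov}_j^u(\Lambda_j,\varphi)\,du\le\frac\lambda4\,\delta_jr_j.
$$
The same estimate holds for $\Gamma_j$ with an additional factor $\tau$. Applying $\mathbb E^\lambda$ to (3) and (4) yields
$$
\mathbb E^\lambda\varphi-\mathbb E\varphi\le\frac\lambda4\,\mathbb E^\lambda g,\qquad\mathbb E^\lambda g-\mathbb Eg\le\frac{\lambda\tau}4\,\mathbb E^\lambda g.
$$
For $\lambda\tau<4$, the second inequality gives $\mathbb E^\lambda g\le\|\delta\|_2^2/(1-\lambda\tau/4)$. The left side of the first is the derivative of $\psi(\lambda)=\ln\mathbb Ee^{\lambda(\varphi-\mathbb E\varphi)}$. Integrating,
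$$
\psi(\lambda)\le\frac{\lambda^2\|\delta\|_2^2}{8(1-\lambda\tau/4)}.
$$
By Markov's inequality, $\varphi-\mathbb E\varphi$ exceeds $(\psi(\lambda)+L)/\lambda$ with probability at most $e^{-L}$. The choice $1/\lambda=\tau/4+\|\delta\|_2/\sqrt{8L}$ proves the claim.

*Part 3.* Fix $\tau>0$. Modify the procedure so that it stops with output $1$ just before any read that would bring the total weight above $\tau$. The new procedure is $\tau$-stable and reads each coordinate with no larger probability. Its expected output $\hat\varphi$ satisfies $\hat\varphi\ge\varphi$, and Markov's inequality gives $\mathbb E\hat\varphi\le\mathbb E\varphi+\|\delta\|_2^2/\tau$. By part 2, with probability at least $1-e^{-L}$,
$$
\varphi-\mathbb E\varphi\le\|\delta\|_2^2/\tau+\sqrt{L/2}\,\|\delta\|_2+\tau L/4.
$$
Take $\tau=2\|\delta\|_2/\sqrt L$ and use $1+1/\sqrt2<\sqrt3$. ∎

**Remark 1.** A procedure that outputs one randomly chosen coordinate is $0$-stable, and part 2 is then exactly Hoeffding's inequality. McDiarmid's inequality [11] would use $\sup_yr_j(y)$ where Theorem 1 uses $\mathbb Er_j$.

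The decomposition (3) is the hybrid argument of O'Donnell, Saks, Schramm and Servedio [12]. Part 1 is essentially a consequence of their covariance inequality; see also [13]. Bounding a moment generating function through a covariance identity follows Chatterjee [14]. The closest tail bound we know is that of Beck, Impagliazzo and Lovett [15] for decision forests. It also uses average query probabilities, but carries additional depth and logarithmic factors. The step added here is the second use of the decomposition, in (4).

## 3 JCCMDP problem under random running costs and transition probabilities

Write $\tilde p=\mu+\zeta$. By *row $e$* we mean the random vector consisting of $\tilde p(\cdot|e)$ and $\tilde d^0(e),\dots,\tilde d^K(e)$.

**Assumption 1.**

1. The means $d^k$ and $\mu$ are known. So are bounds $0\le d^{kl}\le\tilde d^k\le d^{ku}\le1$ and $\zeta\ge\zeta^l$, where $-\mu\le\zeta^l\le0$.
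2. There are independent random elements $Y_1,\dots,Y_n$ and known sets $J(e)\subseteq\{1,\dots,n\}$ such that row $e$ is a function of $(Y_j)_{j\in J(e)}$.

Neither these functions nor the laws of the $Y_j$ are known. After a change on a null set, the bounds hold for every value of $Y$. Bounded costs can always be rescaled to $[0,1]$, and the choice $\zeta^l=-\mu$ is always valid. *Independent rows* correspond to $J(e)=\{e\}$. A law is *admissible* if it satisfies Assumption 1 with the given data. The law concentrated at the means is admissible and has value $z_0$.

**Notations.**

(i) $\eta(e)=\sum_{s'}|\zeta^l(s'|e)|$ and $q_e=|\zeta^l(\cdot|e)|/\eta(e)$. If $\eta(e)=0$, put $q_e=\gamma$.

(ii) $w(e)=\max_k\,(d^{ku}(e)-d^{kl}(e))$ and $R(e)=w(e)+H\eta(e)$.

(iii) $N$ is the $n\times|\mathcal K|$ matrix with $N(j,e)=R(e)$ if $j\in J(e)$, and $N(j,e)=0$ otherwise.

(iv) The vectors $b$ and $v$ are given by
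$$
b(e)=H\eta(e)\max_{\rho'\in\mathcal Q(q_e)}\sum_{e':\,J(e')\cap J(e)\ne\emptyset}R(e')\rho'(e'),\qquad v(e)=\max_{\rho'\in\mathcal Q(\gamma)}(N^TN\rho')(e).
$$

Each entry of $b$ and $v$ is found by solving one unconstrained MDP with the mean kernel.

**Proposition 1.** Let Assumption 1 hold, let $f\in F_{HD}$ have occupation measure $\rho$ in the mean model, and let $0\le k\le K$. There are two query procedures on $Y$, with expected outputs $\varphi^-$ and $\varphi^+$, such that:

1. $\varphi^-(Y)\le\tilde D^k(f)\le\varphi^+(Y)$;
2. $\mathbb E\varphi^-\ge\rho^T(d^k-b)$ and $\mathbb E\varphi^+\le\rho^T(d^k+b)$;
3. both read $Y_j$ with probability at most $\delta_j=(N\rho)_j$, and both are $\|N^TN\rho\|_\infty$-stable for these weights.

*Proof.* We separate each row into a known part and a random part:
$$
\tilde p(\cdot|e)=(\mu+\zeta^l)(\cdot|e)+\eta(e)\tilde q_e,\qquad\tilde d^k(e)=(1-w(e))u_e+w(e)\tilde u_e.
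$$
Here $(\mu+\zeta^l)(\cdot|e)$ is nonnegative with mass $1-\eta(e)$, and $\tilde q_e$ is a random probability vector with mean $q_e$. The number $u_e\in[0,1]$ is deterministic and $\tilde u_e\in[0,1]$ is random. They exist because $\tilde d^k(e)$ lies in a fixed subinterval of $[0,1]$ of length $w(e)$.

Simulate $f$ from $\gamma$. At each visited pair $e$, select one of four moves by a fresh random draw.

| Move | Probability | Effect |
|---|---|---|
| 1 | $(1-\alpha)(1-w(e))$ | stop with output $u_e$ |
| 2 | $(1-\alpha)w(e)$ | stop with output $\tilde u_e$ |
| 3 | $\alpha(1-\eta(e))$ | draw the next state from the normalized known part |
| 4 | $\alpha\eta(e)$ | draw the next state from $\tilde q_e$ |

Given $Y$, the expected output is $\tilde D^k(f)$. Call moves 2 and 4 *consultations* of $e$. Their total probability is $(1-\alpha)R(e)$. A consultation of $e$ is a *clash* if $J(e)$ meets $J(e')$ for some previously consulted $e'$.

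The two procedures follow this simulation. At a consultation that is not a clash, they read the coordinates in $J(e)$ in increasing order and then make the move. At the first clash they stop without reading, with output $0$ for $\varphi^-$ and output $1$ for $\varphi^+$. This proves part 1.

Define the *mean simulation* by replacing $\tilde q_e$ and $\tilde u_e$ with their means and continuing through clashes. Its expected output is $\rho^Td^k$. It makes $R(e)\rho(e)$ consultations of $e$ in expectation, of which $H\eta(e)\rho(e)$ are move 4.

A consultation that is not a clash involves only unread coordinates. Given the past, these have their original law. After averaging over $Y$, the states, actions and moves of either procedure therefore have the law of the mean simulation up to the first clash. The expected outputs on the event of no clash also agree.

A clash requires move 4 at some $e$, followed later by a consultation of some $e'$ with $J(e')\cap J(e)\ne\emptyset$. Condition on the past and on such a move 4. The rest of the mean simulation then starts from $q_e$ and follows a history-dependent policy, whose occupation measure lies in $\mathcal Q(q_e)$. A union bound shows that a clash has probability at most $\rho^Tb$. As outputs lie in $[0,1]$, part 2 follows.

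The same comparison bounds the probability of reading $Y_j$ by $\sum_{e:\,j\in J(e)}R(e)\rho(e)=\delta_j$. For stability, note that the coordinates still to be read in the current consultation do not depend on the input. Each later visit to a pair $e$ adds expected weight at most
$$
(1-\alpha)R(e)\sum_{j\in J(e)}\delta_j=(1-\alpha)(N^TN\rho)(e).
$$
On every input, the expected number of later visits is at most $1/(1-\alpha)$. Their expected weight thus lies in $[0,\|N^TN\rho\|_\infty]$, which proves part 3. ∎

The comparison with the mean model up to a first revisit is a familiar device for random walks in random environments.

### 3.1 Upper bound approximations

For $\epsilon\in(0,1)$ and $L=\ln(1/\epsilon)$, define three convex functions of $\rho$:
$$
\begin{aligned}
V_1(\rho,\epsilon)&=\tfrac12\sqrt{(1-\epsilon)/\epsilon}\;\|N\rho\|_2,\\
V_2(\rho,\epsilon)&=\sqrt{L/2}\;\|N\rho\|_2+\tfrac L4\|N^TN\rho\|_\infty,\\
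V_3(\rho,\epsilon)&=\sqrt{3L}\;\|N\rho\|_2.
\end{aligned}
$$

**Theorem 2.** Let Assumption 1 hold and let $i_0,i_1\in\{1,2,3\}$. Consider the SOCP
$$
\begin{aligned}
\min_{z,\ \rho\in\mathcal Q(\gamma)}\ \ &z\\
\text{s.t.}\ \ &\rho^T(d^0+b)+V_{i_0}(\rho,1-p_0)\le z,\\
&\rho^T(d^k+b)+V_{i_1}\big(\rho,(1-p_1)/K\big)\le\xi_k,\quad\forall k\in\mathbb K.
\end{aligned}\tag{5}
$$
If $(z,\rho)$ is feasible for (5), then $(z,f_\rho)$ is feasible for (2) under every admissible law. In particular, the smallest optimal value $\mathrm{UB}$ over the choices of $i_0,i_1$ satisfies $z_S\le\mathrm{UB}$.

*Proof.* Apply Proposition 1 to $f_\rho$, and part $i$ of Theorem 1 to $\varphi^+$. For $i=1$, use Lemma 1 as well. This gives
$$
\mathbb P\big(\tilde D^k(f_\rho)>\rho^T(d^k+b)+V_i(\rho,\epsilon)\big)\le\epsilon.
$$
The case $k=0$ gives the first constraint of (2), and a union bound over $k\in\mathbb K$ gives the second. ∎

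**Remark 2.** Heavily visited rows can be treated in the worst case, as in the ball-box approximation of [16]. For an additional variable $0\le\rho'\le\rho$, replace $\rho^Tb+V_i(\rho,\epsilon)$ by
$$
(\rho-\rho')^TR+\rho'^Tb+V_i(\rho',\epsilon).
$$
To justify this, abandon each consultation of $e$ with probability $1-\rho'(e)/\rho(e)$ and output $1$. The probability of an abandonment is at most $(\rho-\rho')^TR$. The proof of Proposition 1 bounds the retained reads and clashes with $\rho'$ in place of $\rho$. The resulting margin never exceeds $\rho^TR$.

### 3.2 Lower bound approximation

**Theorem 3.** Let Assumption 1 hold, and put $\ell_i=\frac12\sqrt{(1-p_i)/p_i}$ for $i=0,1$. The optimal value $\mathrm{LB}$ of the SOCP
$$
\begin{aligned}
\min_{z,\,t,\ \rho\in\mathcal Q(\gamma)}\ \ &z\\
\text{s.t.}\ \ &\rho^T(d^0-b)-\ell_0t\le z,\\
&\rho^T(d^k-b)-\ell_1t\le\xi_k,\quad\forall k\in\mathbb K,\\
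&t^2\le\rho^Tv
\end{aligned}\tag{6}
$$
satisfies $\mathrm{LB}\le z_{HD}$ under every admissible law.

*Proof.* Let $(z,f)$ be feasible for (2) with $f\in F_{HD}$. Let $\rho$ be the occupation measure of $f$ in the mean model, and put $t=\|N\rho\|_2$. Then $t^2=\rho^TN^TN\rho\le\rho^Tv$.

For $k\in\mathbb K$, Proposition 1 gives $\mathbb P(\varphi^-\le\xi_k)\ge p_1$, and Theorem 1 gives $\operatorname{Var}\varphi^-\le t^2/4$. By Lemma 1,
$$
\xi_k\ge\mathbb E\varphi^--\ell_1t\ge\rho^T(d^k-b)-\ell_1t.
$$
The objective is treated in the same way, so $(z,t,\rho)$ is feasible for (6). ∎

### 3.3 Bounds on gap

Put
$$
\beta=\max_{\rho\in\mathcal Q(\gamma)}\rho^Tb,\qquad\sigma^2=\max_{\rho\in\mathcal Q(\gamma)}\rho^Tv,\qquad L_0=\ln\frac1{1-p_0},\qquad L_1=\ln\frac K{1-p_1},
$$
and, for $i=0,1$,
$$
\Delta_i=2\beta+\ell_i\sigma+\min\Big\{\sigma\sqrt{3L_i},\ \ \sigma\sqrt{L_i/2}+\tfrac14L_i\|v\|_\infty\Big\}.
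$$

**Theorem 4.** Let Assumption 1 hold. Suppose that some $\rho^\circ\in\mathcal Q(\gamma)$ and $\kappa\in(0,1]$ satisfy $(\rho^\circ)^Td^k\le\xi_k-\kappa$ for all $k\in\mathbb K$, and that $\Delta_1\le\kappa$. Then, under every admissible law,
$$
\mathrm{LB}\le z_{HD}\le z_S\le\mathrm{UB}\le\mathrm{LB}+\Delta_0+\Delta_1/\kappa.
$$
In particular, the stationary policy obtained from (5) is feasible and is within $\Delta_0+\Delta_1/\kappa$ of optimal among all history-dependent policies.

*Proof.* Only the last inequality remains to be shown. Let $\Delta_i^-=\beta+\ell_i\sigma$ and $\Delta_i^+=\Delta_i-\Delta_i^-$. Problem (6) is feasible, and an optimal $\rho$ satisfies
$$
\rho^Td^0\le\mathrm{LB}+\Delta_0^-,\qquad\rho^Td^k\le\xi_k+\Delta_1^-.
$$
Put $\theta=\Delta_1/\kappa$ and $\hat\rho=(1-\theta)\rho+\theta\rho^\circ$. Then
$$
\hat\rho^Td^0\le\mathrm{LB}+\Delta_0^-+\theta,\qquad\hat\rho^Td^k\le\xi_k+\Delta_1^--\theta\kappa=\xi_k-\Delta_1^+.
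$$
We also have $\hat\rho^Tb\le\beta$, $\|N\hat\rho\|_2\le\sigma$ and $\|N^TN\hat\rho\|_\infty\le\|v\|_\infty$. Choose $i_0,i_1\in\{2,3\}$ according to the minima in $\Delta_0,\Delta_1$. Then $\hat\rho$ is feasible for (5) with $z=\mathrm{LB}+\Delta_0+\theta$. ∎

**Corollary 1.** Suppose that the rows are independent, that $R(e)\le\bar R$, and that all entries of $\gamma$, $\mu$ and the $q_e$ are at most $\varrho$. Then $\beta$, $\sigma^2$ and $\|v\|_\infty$ are at most $\bar R^2\varrho$. Given $\rho^\circ$ and $\kappa$ as above,
$$
\mathrm{UB}-\mathrm{LB}\le\frac C\kappa\,\bar R\sqrt{\varrho\ln2K}
$$
whenever the right side is at most $1$. The constant $C$ depends only on $p_0$ and $p_1$.

*Proof.* Start the mean model from $\gamma$ or from any $q_e$. Under every policy, each state has probability at most $\varrho$ at each time. All occupation measures in the definitions of $b$ and $v$ thus have entries at most $\varrho$. Since $N=\operatorname{diag}(R)$, we get $b(e),v(e)\le\bar R^2\varrho$.

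For $C$ large enough, the hypothesis implies $\bar R\sqrt\varrho\le1$ and $\Delta_i\le\frac C2\bar R\sqrt{\varrho\ln2K}\le\kappa$. Now apply Theorem 4. ∎

**Remark 3.** The Hoeffding and Bernstein bounds of [10] assume independent transition rows and only intervals for the costs. In that setting, use (5) with the deterministic costs $d^{ku}$ and (6) with the deterministic costs $d^{kl}$, so that $R=H\eta$. Both bounds remain valid because $\tilde D^k$ is monotone in the costs.

Suppose the hypotheses of Theorem 4 hold for $d^{ku}$. Each bound is then within $\Delta_0+\Delta_1/\kappa$ of the value of (1) with the corresponding costs. Every interval valid in that setting must contain both of these LP values.

The next result shows that the earlier gap does not shrink as the model grows.

**Proposition 2.** Suppose that $\max_ed^{0u}(e)=1$, that $\min_ed^{0l}(e)=0$, and that (1) is feasible. Each upper bound in [10, Theorems 8 and 9] exceeds the lower bound in [10, Theorem 10] by at least $\alpha H\min_e\eta(e)$.

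*Proof.* Each of those upper bound programs requires the quantity called $\mathcal R_c$ in [10] to be nonnegative. For the Chebyshev and Hoeffding programs, it must dominate a norm. For the Bernstein program, nonnegativity follows because a centered random variable has a nonnegative logarithmic moment generating function. Written out, $\mathcal R_c\ge0$ reads
$$
z\ge\rho^Td^{0u}+\alpha\sum_{e,s'}\rho(e)\,|\zeta^l(s'|e)|\,\big(C_{\max}(s')-C_{\min}(s')\big).
$$
Here $C_{\max}(s)=\max_ad^{0u}(s,a)+H$ and $C_{\min}(s)=\min_ad^{0l}(s,a)$. Consequently,
$$
z\ge\rho^Td^0+\alpha H\rho^T\eta.\tag{7}
$$
The other constraints imply $\rho^Td^k\le\xi_k$ in the same way, so $\rho^Td^0\ge z_0$. The lower bound of [10] is at most $z_0$, since it is valid for the law concentrated at the means. ∎

On a small instance the bounds of [10] may still be tighter than ours. Where both apply, the two intervals for $z_S$ can be intersected.

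We now turn to sharpness. Let $W$ be the oscillation of $z_S$ over all admissible laws. No pair of bounds computed from the data in Assumption 1 can have a gap below $W$. Let $\Phi$ be the standard normal distribution function.

**Theorem 5.** There are sequences of instances, indexed by $n\to\infty$, with deterministic costs and independent rows, that have the following properties. In parts 1 and 2, the parameters $\alpha,p_0,p_1$ and $\bar\eta=\max_e\eta(e)\in(0,1]$ are arbitrary, and $\bar R=H\bar\eta$.

1. For every $K$, Corollary 1 applies with $\varrho=1/n$ and $\kappa=1/4$. Moreover, $\beta=0$, $\sigma=\bar R\sqrt\varrho/(2+2\bar R)$, and
$$
W\ge\sigma\Big(\tfrac12\Phi^{-1}\big(p_1^{1/K}\big)-o(1)\Big),\qquad\lim_{K\to\infty}\limsup_{n\to\infty}\frac{\mathrm{UB}-\mathrm{LB}}W=1.
$$
2. The number $\beta>0$ is fixed, $\sigma\to0$, and $W\ge\beta/4-o(1)$.
3. For $\alpha=1/2$, $K=1$ and $p_0=p_1=p>1/2$, we have $\beta=0$ and $z_S-z_{HD}\ge\sigma\big(\frac12\Phi^{-1}(p)-o(1)\big)$.

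*Proof.* *Part 1.* A state consists of a class in $\{\mathsf o,\mathsf r\}\cup\{0,1\}^K$ and an index in $\{1,\dots,n\}$. The index is drawn uniformly at the start and again at each transition. The initial class is $\mathsf o$ or $\mathsf r$, with equal probability. The class changes only at the states $(\mathsf r,i)$, where it becomes $Y_i$ with probability $\bar\eta$. The $Y_i$ are independent and uniform on $\{0,1\}^K$. In all three parts, $\zeta^l$ is the entrywise minimum of $\zeta$.

Class $\mathsf o$ has two actions, with cost vectors $(1,0,\dots,0)$ and $(0,1,\dots,1)$. The other classes have one action. Class $\mathsf r$ has zero costs, and class $u\in\{0,1\}^K$ has cost vector $(0,u_1,\dots,u_K)$.

Put $\theta=\bar R/(1+\bar R)$ and $\xi_k=(1+\theta)/4$. Every policy has $\rho(\mathsf r,i)=(1-\theta)/(2n)$. Hence $b=0$, $\sigma=\theta/(2\sqrt n)$ and $\|v\|_\infty=O(1/n)$. Let $\pi$ be the discounted frequency of the first action given class $\mathsf o$, and let $\bar Y=n^{-1}\sum_iY_i$. Then
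$$
\tilde D^0=\pi/2,\qquad\tilde D^k=(1-\pi)/2+\theta\bar Y_k/2.
$$
Thus $z_0=1/4$, and $\pi=1$ gives $\kappa=1/4$.

The coordinates of $\bar Y$ are independent. So $z_S=1/4+\theta(y-1/2)/2$, where $y$ is the $p_1^{1/K}$-quantile of $\bar Y_1$. By the central limit theorem,
$$
y-\tfrac12=\frac{\Phi^{-1}(p_1^{1/K})+o(1)}{2\sqrt n},
$$
which gives the bound on $W$.

All margins in (5) and (6) are independent of $\pi$. For large $n$, solving for $\pi$ gives
$$
\mathrm{UB}-\mathrm{LB}\le\Delta_0+\Delta_1\le\sigma\Big(\sqrt{L_1/2}+\sqrt{L_0/2}+\ell_0+\ell_1+o(1)\Big).
$$
Both $\sqrt{L_1/2}$ and $\frac12\Phi^{-1}(p_1^{1/K})$ are asymptotic to $\sqrt{(\ln K)/2}$. Together with $W\le\mathrm{UB}-\mathrm{LB}$, this proves the limit.

*Part 2.* Take states $1,\dots,n$ with objective cost $1$ and an absorbing state with cost $0$. There is one action per state, the constraint is vacuous, and $\gamma$ is uniform on $\{1,\dots,n\}$. State $i$ moves to the absorbing state with probability $\bar\eta Y_i$ and otherwise stays, where the $Y_i$ are independent fair bits. Direct calculation gives
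$$
z_0=\frac2{2+\bar R},\qquad b(i)=\frac{\bar R^2}{2+\bar R},\qquad\beta=\frac{2\bar R^2}{(2+\bar R)^2},\qquad\sigma=O(n^{-1/2}).
$$
Since $\tilde D^0=n^{-1}\sum_i(1+\bar RY_i)^{-1}$, the law of large numbers yields
$$
z_S-z_0\longrightarrow\frac12+\frac1{2(1+\bar R)}-\frac2{2+\bar R}=\frac{\bar R^2}{2(1+\bar R)(2+\bar R)}\ge\frac\beta4.
$$

*Part 3.* Put $d^0=1-d^1$ and $\xi_1=1/2$. Start uniformly on states $1,\dots,n$, where $d^1=1/2$. State $i$ moves to a state $\mathsf s_{Y_i}$, where the $Y_i$ are independent fair bits and $d^1(\mathsf s_u)=u$. Both $\mathsf s_0$ and $\mathsf s_1$ lead to an absorbing state with two actions, having $d^1=0$ and $d^1=1$. Here $b=0$ and $\sigma=1/(2\sqrt n)$.

Time $1$ has weight $1/4$, and all later times together have weight $1/4$. The policy that plays the action with $d^1=1-u$ forever after visiting $\mathsf s_u$ therefore has $\tilde D^0=\tilde D^1=1/2$ surely. Hence $z_{HD}\le1/2$.

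A stationary policy has $\tilde D^1=x+(\bar Y-1/2)/4$ for a constant $x$, and $\tilde D^0=1-\tilde D^1$. Let $y$ be the $p$-quantile of the symmetric variable $\bar Y-1/2$. Feasibility requires $x+y/4\le1/2$ and $z\ge1-x+y/4$. Thus $z_S\ge1/2+y/2$, and $y=\sigma(\Phi^{-1}(p)+o(1))$ by the central limit theorem. ∎

## 4 Examples

We evaluate the guarantees analytically for the two model classes in [10]. Throughout, the transition rows are independent and $\zeta^l=-\bar\eta\mu$ with $\bar\eta\in(0,1]$. Each cost is deterministic, with minimum $0$ and maximum $1$. Thus $q_e=\mu(\cdot|e)$ and $R(e)=H\bar\eta$. The parameters $\alpha,p_0,p_1,\kappa$ are fixed. By Proposition 2, the gap of [10] is at least $\alpha H\bar\eta$ at every model size.

### 4.1 Queueing control problem

The state is the queue length, which changes by at most one per period. Let $\gamma$ be uniform. Under every policy, a given length has probability at most $(2t+1)/|S|$ at time $t$. Therefore
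$$
\sigma\le H\bar\eta\sqrt{(1+2H)/|S|},\qquad\beta\le(H\bar\eta)^2.
$$
If $K$ is fixed and $2(H\bar\eta)^2<\kappa$, Theorem 4 bounds the gap by
$$
2(1+1/\kappa)(H\bar\eta)^2+O\big(\bar\eta\,|S|^{-1/2}\big)
$$
for large $|S|$. For long queues, the gap thus falls from first to second order in $\bar\eta$.

### 4.2 Randomly generated CMDPs

In a Garnet with branching factor $B\ge2$, the nonzero entries of each mean row are the spacings of $B-1$ uniform points in $[0,1]$. A given spacing exceeds $x\in[0,1]$ with probability $(1-x)^{B-1}$. By a union bound, with probability at least $1-1/|\mathcal K|$ all entries of $\mu$ are at most
$$
\varrho=\frac{\ln(|\mathcal K|^2B)}{B-1}.
$$
Let $\gamma$ be uniform and $B=|S|/2$, the ratio used in [10]. Corollary 1 gives
$$
\mathrm{UB}-\mathrm{LB}=O\Big(H\bar\eta\sqrt{\ln|\mathcal K|\,\ln(2K)/|S|}\Big)
$$
once this quantity is small. The case $\bar\eta=1$ is included. There, nothing is known about a row except its mean, and the realized kernel may be deterministic.

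The table compares the safety margins subtracted from each budget for $\alpha=0.9$, $\bar\eta=0.05$, $K=15$ and $p_1=0.9$. Its entries are evaluations of the proved bounds.

| | $\varrho=10^{-2}$ | $\varrho=10^{-3}$ | $\varrho=10^{-4}$ |
|---|---|---|---|
| Programs of [10], as in (7) | $\ge0.405$ | $\ge0.405$ | $\ge0.405$ |
| Program (5) with $V_2$ | $\le0.076$ | $\le0.023$ | $\le0.0072$ |

## 5 Conclusions

The discounted cost of any policy concentrates at a scale set by its occupation measure in the mean model, although the cost is nonlinear in the kernel. This gives SOCP upper and lower bounds for the JCCMDP problem with gap $O(\beta+\sigma\sqrt{\ln2K})$. Both terms are necessary when only means, bounds and the dependence pattern are known.

The results also address the question about stationary policies raised in [10]. Such policies can be strictly suboptimal, but Theorem 4 bounds their loss, and the bound vanishes under the conditions of Corollary 1 as $\varrho\ln2K\to0$.

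The improvement relies on independence or local dependence. We do not obtain it from a covariance matrix alone. It remains open whether part 3 of Theorem 1 holds with Hoeffding's constant, that is, with $\sqrt{L/2}$ in place of $\sqrt{3L}$.
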